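# Fragmentation in temporal constraint networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Directional path consistency (DPC) is a single-pass preprocessing algorithm for temporal constraint networks. Dechter, Meiri and Pearl state that, on $n$ time points with at most $k$ intervals per constraint, it records $O(k^n)$ intervals in a constraint. We show that this bound is false. For $2\le k\le 2^{cn}$, where $c>0$ is a small constant, the worst case is $2^{\Theta(kn^3)}$. The lower bound is attained by a single consistent network under *every* ordering of its nodes. On that network, preprocessing costs superpolynomially more than solving the problem by exhaustive enumeration.

For a prescribed ordering of induced width at most $w$, with $3\le w<n$ and $k$ in the same range, the worst case is $2^{\Theta(kwn^2)}$. Width 2 permits at most $k^{2n}$ intervals. With endpoints written in binary, deciding whether DPC reports an inconsistency is PSPACE-complete, already for $k=2$ and $w=3$. Our examples use large integers, and do not affect the known bound in terms of the numerical range.

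## 1. Introduction

Constraint solvers commonly enforce some form of local consistency before they search, expecting this to be the cheaper part of the work. For finite domains the expectation is justified, since path consistency [10] and directional path consistency [5] take polynomial time. Dechter, Meiri and Pearl [4] carried both methods over to temporal networks, in which each constraint confines the difference of two time points to a union of intervals. When every constraint is a single interval, their algorithm DPC decides consistency, and it has become a basis for later solvers [11].

With several intervals per constraint, the cost of DPC depends on the number of pieces into which the derived constraints break. This phenomenon is known as *fragmentation* [12]. Section 5 of [4] offers two bounds. One is polynomial in the numerical range of the constraints. The other is independent of the numbers: processing a node is said to multiply the number of intervals by at most $k$, which would give $O(k^n)$ intervals in all. That argument overlooks the composition of two constraints that are both derived.

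**Example 1.1.** A ferry leaves 0, 1, 3 or 7 minutes after a signal. Each of two couriers leaves either with the ferry or 21–35 minutes after it. Both couriers leave within 7 minutes of the signal. How far apart are their departures?

Both must be on the ferry, so the answer is 0. Suppose, however, that DPC processes the ferry first. It records that each courier leaves 0, 1, 3 or 7 minutes after the signal, but not that the two delays are equal. On processing the signal it therefore obtains thirteen possible differences: $0,\pm1,\pm2,\pm3,\pm4,\pm6,\pm7$. One constraint has been copied and subtracted from itself, and the operation can be repeated.

This paper determines how far such growth can go, up to a constant factor in the exponent. For large $n$ and $2\le k\le 2^{cn}$, we establish:

1. an upper bound of $2^{kn^3}$ intervals, and a consistent network on which every ordering produces $2^{\Omega(kn^3)}$;
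2. a worst case of $2^{\Theta(kwn^2)}$ for prescribed orderings of induced width at most $w$, where $3\le w<n$.

We also prove that predicting the verdict of DPC is PSPACE-complete at width 3. For comparison, a network has only $2^{O(n^2\log k)}$ labelings, that is, choices of one interval per edge. Its minimal constraints have only $2^{O(n\log(kn))}$ intervals.

Section 2 gives the definitions and the upper bounds. Section 3 treats orderings of small width. Section 4 develops three constructions on networks, which Section 5 uses to obtain the bound for all orderings. Section 6 discusses related work, and Section 7 concludes.

## 2. The model and upper bounds

A *constraint* is a finite union of closed intervals, which may be single points or unbounded. Its *intervals* are its connected components. Its *gaps* are the open intervals between consecutive components, and its *hull* is the smallest interval containing it.

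A *network* $T$ assigns to each ordered pair of distinct nodes a constraint $T_{ij}=-T_{ji}$ on $X_j-X_i$. Pairs that are not edges carry $\mathbb R$. Throughout, $n$ is the number of nodes, $e$ is the number of edges, and $k\ge2$ bounds the number of intervals in an input constraint.

We write $A\cap B$ and $A+B$ for the intersection $\oplus$ and the composition $\otimes$ of [4]. The sum of $h$ copies of $A$ is denoted by $h*A$. A *relaxation step*, on distinct nodes $i,l,j$, is

$$T_{ij}\leftarrow T_{ij}\cap(T_{il}+T_{lj}).\tag{2.1}$$

DPC processes the nodes one at a time. We write $l\prec i$ when $l$ is processed before $i$. Processing $l$ applies (2.1) to every pair of its unprocessed neighbors and joins them by an edge. The largest number of unprocessed neighbors that a node has at its turn is the *induced width*. DPC reports inconsistency if a constraint becomes empty. One iteration of the full algorithm PC-1 of [4] proceeds in the same way, except that processing $l$ relaxes all pairs of other nodes.

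Under DPC, the constraints at $l$ are final when $l$ is processed. Define $T^\prec$ recursively by

$$T^\prec_{ij}=T_{ij}\cap\bigcap_{l\prec i,j}\bigl(T^\prec_{il}+T^\prec_{lj}\bigr).\tag{2.2}$$

DPC reports inconsistency exactly when $T^\prec$ has an empty constraint, and otherwise it returns $T^\prec$.

**Definition 2.1.** A network $S$ is a *subnetwork* of $T$, written $S\subseteq T$, if $S_{ij}\subseteq T_{ij}$ for all $i,j$. It is *closed* (path consistent) if

$$S_{ij}\subseteq S_{il}+S_{lj}\tag{2.3}$$

for all distinct $i,l,j$. It is *$\prec$-closed* (directionally path consistent) if (2.3) holds whenever $l\prec i,j$.

**Lemma 2.2.** *The network $T^\prec$ is the largest $\prec$-closed subnetwork of $T$. A closed subnetwork of $T$ is contained in every network obtained from $T$ by relaxation steps.*

**Proof.** The first claim follows from (2.2) by induction on the earlier node of a pair. The second follows from (2.3) by induction on the number of steps. $\square$

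**Theorem 2.3.** *During DPC, or during the first iteration of PC-1, no constraint has more than*

$$(2^n+1)^{2ke}<2^{kn^3}\tag{2.4}$$

*intervals. For an ordering of induced width $w$, the left-hand side is $2^{O(kwn^2)}$. If $w\le2$, DPC records at most $k^e\le k^{2n}$ intervals in a constraint.*

**Proof.** Counting both directions of each edge, the input has at most $2ke$ finite left endpoints. A left endpoint of $A\cap B$ is a left endpoint of $A$ or of $B$. A finite left endpoint of $A+B$ is the sum of one from each. The constraints at $l$ do not change while $l$ is processed. Hence, after $p$ nodes, every finite left endpoint is a sum of at most $2^p$ input left endpoints.

Such a sum is determined by a nonzero vector of multiplicities in $\{0,\dots,2^n\}^{2ke}$. Allowing one more interval that begins at $-\infty$, and using $2e\le n(n-1)$, we obtain (2.4). The second claim follows from $e\le wn$.

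For $w\le2$, consider the product of the numbers of intervals over all unordered pairs of unprocessed nodes. Initially it is at most $k^e$. Processing a node with two neighbors removes two factors $a,b$ and replaces a third factor $d$ by at most $d+ab-1\le abd$. A node with fewer neighbors only removes factors. Thus the product never increases. $\square$

The exact answer is much smaller than (2.4). Recall that the *minimal constraint* $M_{st}$ is the set of values of $X_t-X_s$ over all solutions.

**Theorem 2.4.** *Let $n\ge3$. A minimal constraint has at most $3(n-2)!\,k^{n-1}$ intervals. For $k\ge4$, it can have $(n-2)!\,(\lfloor k/2\rfloor-1)^{n-1}$ intervals.*

**Proof.** By [4, Theorem 4.2 and Corollary 3.5], $M_{st}$ is the union, over the consistent labelings, of intervals whose endpoints are given by shortest paths. Each finite left endpoint is therefore determined by a simple path from $s$ to $t$ and one interval on each of its edges. There are at most $(n-2)!\,k^{n-1}\sum_{i\ge0}1/(i!\,k^i)$ such choices. The sum is below 2, and at most one interval begins at $-\infty$.

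For the lower bound, give each ordered pair $i,j$ a set $P_{ij}$ of $\lfloor k/2\rfloor-1$ numbers $1+2^{-h}$, where all the exponents $h\ge2$ are distinct. Put

$$T_{ij}=[-n,-2]\cup(-P_{ji})\cup P_{ij}\cup[2,n].$$

Keep only the positive parts of each $T_{si}$ and $T_{it}$, and reset $T_{st}=[n-1,n-\frac12]$.

In a solution $s$ is first, $t$ is last, and consecutive points are at least 1 apart. By the bound on $X_t-X_s$, no two consecutive points are 2 or more apart. Thus each consecutive difference lies in the corresponding $P_{ij}$. Conversely, every order of the other $n-2$ nodes, with every choice of these differences, gives a solution. Distinct choices give distinct values of $X_t-X_s$. $\square$

## 3. Orderings of small width

We first isolate the mechanism of Example 1.1. Given nodes $a,x$ and a number $\Phi>0$, a *fork* on $(a,x)$ consists of two new nodes $y,z$ and the constraints

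$$T_{xy}=T_{xz}=\{0\}\cup[3\Phi,5\Phi],\qquad T_{ay}=T_{az}=[-\Phi,\Phi].\tag{3.1}$$

**Lemma 3.1.** *Suppose that DPC reaches $x$ with the fork unchanged, with $a,y,z$ as the unprocessed neighbors of $x$, and with $T_{ax}=A$, where $\emptyset\ne A\subseteq[-\Phi,\Phi]$. Processing $x$ gives*

$$T_{ay}=T_{az}=A,\qquad T_{yz}\supseteq[-2\Phi,2\Phi].$$

*If $a$ is processed next, then $T_{yz}=A-A$.*

**Proof.** The set $A+[3\Phi,5\Phi]$ misses $[-\Phi,\Phi]$, which gives the two equalities. The new constraint $T_{yz}$ contains $[3\Phi,5\Phi]-[3\Phi,5\Phi]=[-2\Phi,2\Phi]$. Processing $a$ intersects it with its subset $A-A$. $\square$

**Theorem 3.2.** *Let $n$ be sufficiently large, $3\le w<n$ and $2\le k\le2^{n/5}$. There are a consistent network with integer endpoints, and an ordering of induced width at most $w$, for which DPC records a constraint with $2^{\Omega(kwn^2)}$ intervals.*

**Proof.** Let $q=\lfloor n/4\rfloor$, $v=\min(w,q)-1$, $m=(k-1)vq$ and $g=2^q$. The set

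$$A=\{0,1,g,\dots,g^{m-1}\}$$

has $m$ gaps. Take two chains of nodes, $a_1,\dots,a_v$ and $x_1,\dots,x_q$, with the constraint $\{0\}$ between consecutive members of a chain. Distribute the gaps of $A$ among the $vq$ pairs $(a_i,x_j)$, giving $k-1$ to each. The constraint on such a pair is the hull of $A$ with its own gaps removed.

Process $x_q,\dots,x_2$ and then $a_v,\dots,a_2$. Each has at most $v+1\le w$ unprocessed neighbors. The gaps are passed down the chains, so afterwards $T_{a_1x_1}\subseteq A$. Equality holds because every value in $A$ extends to a solution of the constraints used so far.

Attach a fork to $(a_1,x_1)$, a second fork to the two new nodes, and so on, for $q$ forks. Use an integer $\Phi\ge2^q\max A$. For each fork in turn, process $x$ and then $a$. This has width 3. By Lemma 3.1, the last pair receives the finite set

$$2^{q-1}*A-2^{q-1}*A\ \supseteq\ 2^{q-1}*A.$$

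Uniqueness of base-$g$ expansions shows that the right-hand side has

$$\binom{2^{q-1}+m}{m}\ge(2^{q-1}/m)^m$$

points. Since $m\le2^{n/5}n^2$ and $m=\Omega(kwn)$, this is $2^{\Omega(kwn^2)}$.

We have used at most $4q$ nodes, and any others are left isolated. Assigning 0 to every variable gives a solution. $\square$

A different representation of constraints might avoid listing these points. The next result shows that, unless $\mathrm P=\mathrm{PSPACE}$, no representation makes DPC polynomial. Consistency itself is in NP, since a labeling can be guessed and checked.

**Theorem 3.3.** *Given a network with integer endpoints in binary and an ordering, deciding whether DPC reports inconsistency is PSPACE-complete. This holds even for $k=2$ and induced width at most 3.*

**Proof.** Let $K$ bound the absolute values of the finite input endpoints. By the proof of Theorem 2.3, all finite derived endpoints are integers bounded in absolute value by $2^nK$. A nonempty derived constraint therefore contains an integer within this bound. Likewise, if an integer $x$ lies in the sum $A+B$ of two derived constraints, then $A\cap(x-B)$ contains an integer of absolute value at most $|x|+2^nK$. Thus (2.2) gives a membership test with recursion depth at most $n$ and numbers of polynomial length. The problem is in PSPACE.

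For hardness we use quantified subset sum, which is PSPACE-complete [13]. Given natural numbers $a_1,\dots,a_m,b$ in binary and quantifiers $Q_j\in\{\exists,\forall\}$, it asks whether

$$Q_1\xi_1\in\{0,1\}\cdots Q_m\xi_m\in\{0,1\}:\ \textstyle\sum_j a_j\xi_j=b.$$

Put $A_m=\{b\}$. Let $A_{j-1}=A_j\cup(A_j-a_j)$ if $Q_j=\exists$, and $A_{j-1}=A_j\cap(A_j-a_j)$ otherwise. The formula is true exactly when $0\in A_0$. All these sets lie in $[-\Phi,\Phi]$, where $\Phi=1+b+\sum a_j$.

Take a node $o$, processed last, and nodes $v_m,\dots,v_0$, processed in this order, with $T_{ov_m}=\{b\}$. We arrange that $T_{ov_j}=A_j$ when $v_j$ is reached.

If $Q_j=\exists$, set $T_{v_jv_{j-1}}=\{0,-a_j\}$. If $Q_j=\forall$, attach a fork $y,z$ to $(o,v_j)$, set $T_{yv_{j-1}}=\{0\}$ and $T_{zv_{j-1}}=\{-a_j\}$, and process $v_j,y,z$ in turn. By Lemma 3.1, processing $y$ sets $T_{ov_{j-1}}=A_j$ and changes neither $T_{oz}$ nor $T_{zv_{j-1}}$. Processing $z$ then gives $A_j\cap(A_j-a_j)$.

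Finally, join one more node to $o$ and to $v_0$ by the constraint $\{0\}$, and process it after $v_0$. The width is at most 3, and an empty constraint arises exactly when $0\notin A_0$. PSPACE is closed under complement, so the theorem follows. $\square$

## 4. Three constructions on networks

Theorem 3.2 prescribes the ordering, whereas a solver is free to choose it. To remove this restriction we need three tools. The first lets one network carry several others. The second controls which relaxation steps have an effect. The third reduces the number of intervals per edge. In this section all constraints are bounded and have integer endpoints.

Suppose that each node has a finite set of *states*, these sets being disjoint. For states $\alpha,\beta$ of different nodes, let $F_{\alpha\beta}=-F_{\beta\alpha}$ be a possibly empty constraint within $[-\Omega,\Omega]$, where $\Omega$ is a positive integer. Number the states $1,2,\dots$, and give state number $h$ the *position* $\pi=10^h\Omega$. The *flattening* of $F$ is the network

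$$T_{ij}=\bigcup_{\alpha\text{ of }i,\ \beta\text{ of }j}\bigl(\pi(\beta)-\pi(\alpha)+F_{\alpha\beta}\bigr).\tag{4.1}$$

**Lemma 4.1.** *Different terms of (4.1) are at distance at least $8\Omega$. Hence every subnetwork $S$ of $T$ is the flattening of a unique family $F'_{\alpha\beta}\subseteq F_{\alpha\beta}$. Inclusion (2.3) holds for $i,l,j$ if and only if, for all states $\alpha$ of $i$ and $\beta$ of $j$,*

$$F'_{\alpha\beta}\subseteq\bigcup_{\gamma\text{ of }l}\bigl(F'_{\alpha\gamma}+F'_{\gamma\beta}\bigr).\tag{4.2}$$

**Proof.** A nonempty signed sum of distinct positions is a nonzero multiple of $10\Omega$. This gives the first claim. Suppose that a point of term $(\alpha,\beta)$ of $T_{ij}$ is the sum of points in terms $(\alpha',\gamma)$ of $T_{il}$ and $(\gamma',\beta')$ of $T_{lj}$. Then

$$|\pi(\alpha')-\pi(\alpha)+\pi(\gamma')-\pi(\gamma)+\pi(\beta)-\pi(\beta')|\le3\Omega,$$

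so $\alpha=\alpha'$, $\gamma=\gamma'$ and $\beta=\beta'$. Thus (2.3) implies (4.2). The converse is immediate. $\square$

We say that a set *pins* a number $x$ if it contains no $y$ with $0<|y-x|<1$. This property passes to subsets. By Lemma 4.1, if $F'_{\alpha\beta}$ pins $x\in[-\Omega,\Omega]$, then $S_{ij}$ pins the corresponding translate of $x$. A point that is both contained in a constraint and pinned by it is one of its intervals.

**Definition 4.2.** A *gated network* is a network in which each node $l$ has a set of nodes $A_l$, its *scope*, and an even integer $\rho_l\ge0$, its *tolerance*. Its *rules* are the inclusions

$$S_{ij}\subseteq(S_{il}+S_{lj})\cup[-\rho_l,\rho_l]\qquad(i,j\in A_l\setminus\{l\},\ i\ne j).\tag{4.3}$$

A subnetwork $S$ of a gated network is *closed* if it obeys all the rules, and *$\prec$-closed* if it obeys those with $l\prec i,j$.

**Lemma 4.3.** *Let $L^1,\dots,L^m$ be gated networks on the same nodes, with at most $k'$ intervals per constraint. There is a consistent ordinary network $T$ on these nodes, with at most $m(k'+3)$ intervals per constraint, such that each $S\subseteq T$ determines subnetworks $S^p\subseteq L^p$, called its layers, with the following properties.*

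(i) *$S_{ij}$ contains a translate of $S^p_{ij}$, by an amount independent of $S$. If $S^p_{ij}$ pins a point of $L^p_{ij}$, then $S_{ij}$ pins its translate.*

(ii) *If $S$ satisfies (2.3) for $i,l,j$, then each layer obeys its rule for $i,l,j$, when it has one.*

(iii) *Any closed subnetworks of $L^1,\dots,L^m$ are the layers of a closed subnetwork of $T$ with no empty constraint.*

**Proof.** Let $\Omega$ bound all the constraints and tolerances. For each $p$, give every node a *main* state and a *spare* state. States with different indices $p$ are joined by $\emptyset$. For a fixed $p$, and with the scopes and tolerances of $L^p$, join

- the main states of $i$ and $j$ by $L^p_{ij}$;
- the main state of $i$ and the spare state of $l$ by $[-\rho_l/2,\rho_l/2]$, if $i\in A_l$;
- every other pair by $[-\Omega,\Omega]$.

Let $T$ be the flattening. Placing each node at the position of its first spare state gives a solution. Define $S^p$ by the sets $F'$ between the main states of index $p$. Then (i) follows from Lemma 4.1.

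For (ii), apply (4.2) to the main states of $i,j\in A_l$. The main state of $l$ contributes $S^p_{il}+S^p_{lj}$, and its spare state contributes a subset of $[-\rho_l,\rho_l]$.

For (iii), put the given subnetworks between the main states and leave all other sets unchanged. For the main states of $i,j\in A_l$, condition (4.2) is exactly (4.3). For any other pair $\alpha,\beta$ with the same index, let $\gamma$ be the spare state of $l$ with that index. Both $F_{\alpha\gamma}$ and $F_{\gamma\beta}$ contain 0, and one of them is $[-\Omega,\Omega]$. Hence (4.2) holds again. $\square$

**Lemma 4.4.** *Let $T'$ have nonempty constraints with at most $s(k-1)$ gaps each. There is a network $T$, with $s$ copies of each node of $T'$ and at most $k$ intervals per constraint, such that:*

(i) *solutions of $T'$, and closed subnetworks of $T'$ with no empty constraint, lift to $T$ by making all copies of a node equal;*

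(ii) *for every ordering $\prec$, the restriction of $T^\prec$ to the last copy of each node is a $\prec$-closed subnetwork of $T'$.*

**Proof.** Denote the copies of $i$ by $(i,x)$, where $x\in\mathbb Z_s$, and join them pairwise by $\{0\}$. Split the gaps of $T'_{ij}$ into $s$ bundles of size at most $k-1$, indexed by $\mathbb Z_s$. The constraint between $(i,x)$ and $(j,y)$ is the hull of $T'_{ij}$ with bundle $x+y$ removed. It contains $T'_{ij}$, and (i) follows.

Let $i^*\prec j^*$ be the last copies of $i$ and $j$. Every other copy of $i$ precedes both. By (2.2), $T^\prec_{i^*j^*}$ is contained in the input constraint between $(i,x)$ and $j^*$ for every $x$. These constraints together remove all $s$ bundles, so $T^\prec_{i^*j^*}\subseteq T'_{ij}$. A restriction of a $\prec$-closed network is $\prec$-closed. $\square$

## 5. Arbitrary orderings

We can now state the main result.

**Theorem 5.1.** *There is a constant $c>0$ such that, for all sufficiently large $n$ and all $2\le k\le2^{cn}$, there is a consistent network $T$ on $n$ nodes with the following properties. Each constraint has at most $k$ intervals, and the finite endpoints are integers of $O(kn^3)$ bits. Moreover, $T$ has a closed subnetwork $C$ such that, for every ordering $\prec$, every network $S$ with*

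$$C\subseteq S\subseteq T^\prec$$

*has a constraint with at least $2^{ckn^3}$ intervals.*

The proof has two parts. We first build a network on five nodes that doubles a set each time its nodes are processed cyclically. We then let $\Theta(n)$ *workers* take turns playing those five nodes.

An ordering can defeat any one assignment of roles to the workers, but it cannot defeat all of $O(\log n)$ suitable assignments. These assignments, and the set to be doubled, do not fit on an edge with $O(k)$ intervals. We therefore scatter their gaps over the edges of other nodes, from which DPC itself collects them. The ordering can withhold some of the gaps, and the five-node network must tolerate this.

Write $[N]=\{1,\dots,N\}$.

**Lemma 5.2.** *Let $N,\kappa\ge1$ and $t\ge2$. There are a bounded integral network $E$ on the nodes $1,\dots,5$, a closed subnetwork $E^*$ with no empty constraint, and sets $H_{uv}$ for $u,v\in[N]$, with the following properties.*

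(i) *$E_{12}$ has at most $2N+t+4$ intervals, and every other edge has at most four.*

(ii) *Each $H_{uv}$ is a union of $\kappa+1$ open intervals with integer endpoints, and misses $E^*_{12}$.*

(iii) *Let $U,V\subseteq[N]$ be nonempty, and put $m=\kappa|U||V|$. Let $E\supseteq E^0\supseteq\dots\supseteq E^{5t+5}$, where $E^0_{12}$ misses $H_{uv}$ for all $(u,v)\in U\times V$. Suppose that, for $1\le s\le5t+5$,*

$$E^s_{ab}\subseteq E^{s-1}_{al}+E^{s-1}_{lb}\quad\text{whenever }a,l,b\text{ are distinct and }l\equiv s\pmod 5.\tag{5.1}$$

*Then $E^{5t+5}_{12}$ pins at least $(2^t/m)^{m-1}$ points of $E^*_{12}$.*

**Proof.** Put

$$g=2^{t+1},\qquad\sigma=g^{\kappa N^2},\qquad\Gamma=\sigma g^{2N+1},\qquad M=2^{t+3}\Gamma.$$

For $u,v\in[N]$, let $c_{uv}=\Gamma+\sigma g^u+\sigma g^{N+v}$ and $I_{uv}=c_{uv}+[0,\sigma]$. The set

$$B=\bigcup_{u\in[N]}\bigl(\sigma g^u+[0,\sigma]\bigr)\ \cup\ \{\Gamma+\sigma g^{N+v}:v\in[N]\}$$

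has $2N$ intervals and satisfies

$$(B+B)\cap[\Gamma,3\Gamma/2]=\bigcup_{u,v}I_{uv}.\tag{5.2}$$

Distribute the powers $1,g,\dots,g^{\kappa N^2-1}$ among the pairs $(u,v)$, giving $\kappa$ to each. Let $P_{uv}\subseteq I_{uv}$ consist of the numbers $c_{uv}+z$, where $z$ is a power given to $(u,v)$. Let $P$ be the union of all the $P_{uv}$. Define

$$W=(M+B)\cup\bigl(2M+[\Gamma,3\Gamma/2]\bigr)\cup\bigcup_{h=2}^{t+1}\bigl(2^hM+[0,M/4]\bigr),$$

$$W^*=(M+B)\cup\bigcup_{h=0}^{t}\bigl(2^{h+1}M+2^h*P\bigr).$$

Then $W^*\subseteq W$. By (5.2),

$$W^*\subseteq(W^*+W^*)\cup[-3M/2,3M/2].\tag{5.3}$$

Call $2^hM+[0,M/4]$ *level $h$*. The set $W$ lies in levels $0,\dots,t+1$. If a sum of two points of $W$ lies in level $h+1$, then both points lie in level $h$, since $2^i+2^j=2^{h+1}$ forces $i=j=h$.

Now form a gated network. The pair $12$ carries $W$. The ordered pairs $13,15,42,52$ carry $[M,2^{t+2}M]$. The other five edges carry $\{0\}$. The scopes are

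$$A_1=\{4,2\},\quad A_2=\{1,3\},\quad A_3=\{1,5\},\quad A_4=\{5,2\},\quad A_5=\{1,2\}.$$

All tolerances are 0, except that $\rho_5=3M/2$. Thus nodes 1 and 4 copy the constraint on $12$ to $42$ and then to $52$. Nodes 2 and 3 copy it to $13$ and then to $15$. Node 5 adds the two copies.

By (5.3), putting $W^*$ on $12,13,15,42,52$ and $\{0\}$ elsewhere gives a closed subnetwork. Apply Lemma 4.3 with one layer to obtain $E$ and $E^*$. Let $H_{uv}$ be the set

$$2M+\bigl((c_{uv}-1,\ c_{uv}+\sigma+1)\setminus P_{uv}\bigr),$$

translated to the place of $W$ in $E_{12}$. The numbers $c_{uv}$ are distinct multiples of $g\sigma$, so (i) and (ii) hold.

For (iii), let $W_s\subseteq W$ be the constraint on $12$ in the layer of $E^{5s}$. Apply Lemma 4.3(ii) to each inclusion (5.1), using the subnetwork that has $E^s$ on $ab$ and $E^{s-1}$ elsewhere. The four copied constraints exclude 0, so five consecutive inclusions give

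$$W_{s+1}\subseteq W_s\cap\bigl((W_s+W_s)\cup[-3M/2,3M/2]\bigr).$$

Let $P^+$ be the union of the sets $P_{uv}$ with $(u,v)\in U\times V$ and the intervals $I_{uv}$ of all other pairs. By (5.2), the part of $W_1$ in level 1 lies in $2M+P^+$. By induction, the part of $W_{t+1}$ in level $t+1$ lies in $2^{t+1}M+2^t*P^+$.

Let $Q=2^t*\bigcup_{(u,v)\in U\times V}P_{uv}$. We claim that $2^t*P^+$ pins every $q\in Q$. A sum of $2^t$ points of $P^+$ has the form

$$2^t\Gamma+\sigma\sum_u\lambda_ug^u+\sigma\sum_v\mu_vg^{N+v}+f,\qquad0\le f\le g\sigma/2.\tag{5.4}$$

Here $\lambda_u<g$ and $\mu_v<g$ count the summands with first index $u$ and second index $v$, respectively. All terms except $f$ are multiples of $g\sigma$. A sum at distance less than 1 from $q$ therefore has the same counts $\lambda_u,\mu_v$ as $q$. These vanish outside $U$ and $V$, so every summand comes from a set $P_{uv}$. The sum is then an integer, and hence equals $q$. This proves the claim.

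For $q\in Q$, the remainder $f$ in (5.4) determines, through its base-$g$ digits, how often each of the $m$ available points was used. Therefore

$$|Q|=\binom{2^t+m-1}{m-1}\ge(2^t/m)^{m-1}.$$

The points of $2^{t+1}M+Q$ belong to $W^*$ and are pinned by $W_{t+1}$. Lemma 4.3(i) completes the proof. $\square$

The next lemma supplies the assignments of roles and the placement of the gaps.

**Lemma 5.3.** *Let $N$ be a sufficiently large multiple of 500, and let $r=\lceil41\ln N\rceil$. Call a subset of $[N]$ large if it has $N/5$ elements.*

(i) *There are colorings $\chi_1,\dots,\chi_r:[N]\to[5]$ such that every sequence of $N/10$ distinct elements has a subsequence $i_1,\dots,i_{N/100}$ for which, for some $p$, $\chi_p(i_s)\equiv s\pmod5$ for all $s$.*

(ii) *Any collection of at most $3N$ objects can be placed on the pairs in $[N]^2$, with repetitions and at most 150 objects per pair, so that every object appears in $U\times V$ whenever $U$ and $V$ are large.*

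(iii) *Suppose that each $i\in[N]$ owns between 1 and $16r$ objects. One object of $i$ can be placed on each pair $(u,i)$ so that, for every large $U$, fewer than $N/20$ elements $i$ own an object that is absent from $U\times\{i\}$.*

**Proof.** See Appendix A. $\square$

From now on $N$ is as in Lemma 5.3, and

$$t=N/500-2,\qquad m=\kappa N^2/25,\qquad q_0=(2^t/m)^{m-1}.\tag{5.5}$$

For sets of nodes, $Y\prec Y'$ means that every node of $Y$ precedes every node of $Y'$.

**Lemma 5.4.** *There is a bounded integral gated network $L$ on five classes $K_1,\dots,K_5$ of $N$ nodes each, with at most $\kappa+152$ intervals per constraint, that has a closed subnetwork $L^*$ with the following property. Suppose that $Y_1\prec\dots\prec Y_5$, where $Y_h\subseteq K_h$ and $|Y_h|=N/5$. Then for every $\prec$-closed $S\subseteq L$, some $S_{ij}$ pins at least $q_0$ points of $L^*_{ij}$.*

**Proof.** Identify each class with $[N]$. The nodes of $K_5$ are the workers, and are denoted by $i,j$. The nodes of $K_2\cup K_4$ form the *left side*, and are denoted by $x$. Those of $K_1\cup K_3$ form the *right side*, and are denoted by $y$. Take $E,E^*,H_{uv}$ from Lemma 5.2, and choose a positive integer $\Phi$ such that all constraints of $E$ lie in $[-\Phi,\Phi]$.

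*The intended network on the workers.* For $E^*_{12}\subseteq G\subseteq E_{12}$, let $E(G)$ be $E$ with $E_{12}$ replaced by $G$. Give worker $i$ the states $(i,p)$, where $p\in[r]$. States with different indices $p$ are joined by $\emptyset$. If $\chi_p(i)=a$ and $\chi_p(j)=b$, join $(i,p)$ to $(j,p)$ by $E(G)_{ab}$ when $a\ne b$, and by $[-2\Phi,2\Phi]$ when $a=b$. Let $R(G)$ be the flattening, with $\Omega=2\Phi$.

Define $R^*$ in the same way, using $E^*_{ab}$ when $a\ne b$ and $\{0\}$ when $a=b$. Since $E^*$ is closed and has no empty constraint, Lemma 4.1 shows that $R^*$ is closed. Put $Z=2\Phi+\max\pi(i,p)$. All constraints of $R(G)$ lie in $[-Z,-1]\cup[1,Z]$.

*A short description of this network.* Give the triples $(p,a,b)$, with $p\in[r]$ and $1\le a<b\le5$, distinct positive multiples $\theta(p,a,b)$ of $10Z$. For each worker $i$ we define three sets $D_i(G)$, $B_i$ and $O_i$. Each has one piece for every triple with $\chi_p(i)\in\{a,b\}$. The piece is the set given in Table 1, translated by $\theta(p,a,b)+\pi(i,p)$.

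Table 1. The pieces associated with a triple $(p,a,b)$.

| Case | $D_i(G)$ | $B_i$ | $O_i$ |
|---|---|---|---|
| $\chi_p(i)=a$ | $\{0\}$ | $\{0\}$ | $[-2\Phi,2\Phi]$ |
| $\chi_p(i)=b$, $(a,b)\ne(1,2)$ | $E_{ab}$ | $E_{ab}$ | $[-2\Phi,2\Phi]$ |
| $\chi_p(i)=b$, $(a,b)=(1,2)$ | $G$ | $[-\Phi,\Phi]$ | $\{0\}$ |

The sets $B_i$ and $O_i$ do not depend on $G$, and each has between $4r$ and $16r$ intervals. Pieces belonging to different triples are at least $9Z$ apart, even for different workers. Since $G$ is a nonempty subset of $[-\Phi,\Phi]$, checking the three rows gives

$$D_i(G)=B_i\cap(G+O_i).\tag{5.6}$$

A point of $D_j(G)-D_i(G)$ lies in $[-Z,Z]$ exactly when it comes from two pieces with the same triple. If the workers have different colors under $\chi_p$, they share one triple with index $p$, and it contributes precisely the $p$-th term of $R(G)_{ij}$. If they have the same color, the contribution is $\pi(j,p)-\pi(i,p)$ plus a subset of $[-2\Phi,2\Phi]$ containing 0. Hence

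$$R^*_{ij}\subseteq\bigl(D_j(G)-D_i(G)\bigr)\cap[-Z,Z]\subseteq R(G)_{ij}.\tag{5.7}$$

*The gated network.* Two nodes on the same side are joined by $\{0\}$. Two workers are joined by $[-Z,-1]\cup[1,Z]$. The remaining constraints $L_{xy}$, $L_{xi}$ and $L_{yi}$ begin as the hulls of

$$2Z+E_{12},\qquad B_i,\qquad O_i-2Z,$$

respectively. All three hulls lie in $(Z,\infty)$. We then remove open intervals as follows.

- On $K_2\times K_1$, remove the gaps of $2Z+E_{12}$ as placed by Lemma 5.3(ii). On the pair $(u,v)$, also remove $2Z+H_{uv}$.
- On $K_2\times K_5$, remove the gaps of the sets $B_i$ as placed by Lemma 5.3(iii).
- On $K_1\times K_5$, do the same for the sets $O_i-2Z$.

No constraint has more than $\kappa+152$ intervals. A worker has scope $K_5$ and tolerance 0. Every other node has all the nodes in its scope. The tolerance is 0 on the left side and $Z$ on the right side.

*The closed subnetwork.* Let $G^*=E^*_{12}$. Keep $\{0\}$ within each side, and put

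$$L^*_{xy}=2Z+G^*,\qquad L^*_{xi}=D_i(G^*),\qquad L^*_{ij}=R^*_{ij},$$

$$L^*_{yi}=\bigl(O_i\cap(D_i(G^*)-G^*)\bigr)-2Z.$$

This is a subnetwork of $L$. The rules at workers hold because $R^*$ is closed.

Consider a rule at a left or right node $l$. A pair within one side carries $\{0\}$, which every tolerance permits. If exactly one member of the pair is on the side of $l$, the rule reads $A\subseteq\{0\}+A$. Four cases remain. At a right node, a pair $(x,i)$ is covered by (5.6), and a pair $(i,j)$ by the tolerance $Z$. At a left node, a pair $(y,i)$ is covered by the definition of $L^*_{yi}$, and a pair $(i,j)$ by (5.7). Thus $L^*$ is closed.

*Collecting the gaps.* Let $S\subseteq L$ be $\prec$-closed. Fix $y^*\in Y_3$ and $x^*\in Y_4$. The constraints $S_{xy}$, $S_{xi}$ and $S_{yi}$ lie in $(Z,\infty)$, so the tolerances play no part in the rules that bound them. For $y\in Y_1$, $x\in Y_2$ and $i\in Y_5$, the rules at $x$ and $y$ give

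$$S_{x^*y^*}\subseteq S_{xy^*}\subseteq L_{xy},\qquad S_{x^*i}\subseteq L_{xi},\qquad S_{y^*i}\subseteq L_{yi}.$$

Let $G$ be $E_{12}$ with all the sets $H_{uv}$, $(u,v)\in Y_2\times Y_1$, removed. It contains $E^*_{12}$. By Lemma 5.3(ii), $S_{x^*y^*}\subseteq2Z+G$. By Lemma 5.3(iii), there is a set $Y\subseteq Y_5$ of $N/10$ workers for which

$$S_{x^*i}\subseteq B_i\quad\text{and}\quad S_{y^*i}\subseteq O_i-2Z.$$

For $i\in Y$, the rule at $y^*$ and (5.6) give $S_{x^*i}\subseteq D_i(G)$. Constraints between workers exclude 0, so the rule at $x^*$ and (5.7) give $S_{ij}\subseteq R(G)_{ij}$ for $i,j\in Y$. For the same reason, the rules at the workers reduce to (2.3). The restriction of $S$ to $Y$ is thus an ordinary $\prec$-closed subnetwork of the restriction of $R(G)$. Let $F'$ be the corresponding family from Lemma 4.1.

*Running the five-node network.* By Lemma 5.3(i), there are an index $p$ and workers $i_1\prec\dots\prec i_{5t+10}$ in $Y$ with $\chi_p(i_s)\equiv s\pmod5$. For $0\le s\le5t+5$ and $a\ne b$, let

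$$E^s_{ab}=\bigcup\bigl\{F'_{(i_h,p),(i_{h'},p)}:\ h,h'>s,\ \chi_p(i_h)=a,\ \chi_p(i_{h'})=b\bigr\}.$$

These networks form a decreasing sequence within $E(G)$. Condition (4.2), with middle node $i_s$, gives (5.1). By Lemma 5.2(iii), with $U=Y_2$ and $V=Y_1$, the set $E^{5t+5}_{12}$ pins at least $q_0$ points of $E^*_{12}$.

Take $i=i_{5t+6}$ and $j=i_{5t+7}$, whose colors are 1 and 2. Then $F'_{(i,p),(j,p)}\subseteq E^{5t+5}_{12}$, while the $p$-th term of $R^*_{ij}$ is the translate of $E^*_{12}$. Hence $S_{ij}$ pins at least $q_0$ points of $L^*_{ij}=R^*_{ij}$. $\square$

**Proof of Theorem 5.1.** Let $N$ be the largest multiple of 500 with $10^5N\le n$, and let $\kappa=k-1$. Take five blocks of $N$ nodes. For each of the 120 ways of naming them $K_1,\dots,K_5$, take the gated network of Lemma 5.4.

Lemma 4.3 combines these into a consistent network $T'$ with at most $120(\kappa+155)\le20000\kappa$ intervals per constraint. It also combines the copies of $L^*$ into a closed subnetwork $C'$. Apply Lemma 4.4 with $s=20000$ to obtain $T$ and the lift $C$ of $C'$, on $10^5N$ nodes. Add isolated nodes to both to reach $n$. They have no effect on (2.2) for the other pairs.

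Fix any ordering $\prec$. By Lemma 4.4(ii), the last copies carry a $\prec$-closed subnetwork $S'$ of $T'$. Scan these $5N$ nodes in order until $N/5$ nodes of one block have been seen. Call that block $K_1$ and those nodes $Y_1$. Discard the block, reset all counts, and continue the scan in the same way. In each round every other remaining block loses fewer than $N/5$ nodes. All five rounds can therefore be completed, and they give $Y_1\prec\dots\prec Y_5$.

By Lemma 4.3(ii), the layer of $S'$ that corresponds to this naming is $\prec$-closed. Lemmas 5.4 and 4.3(i) now give a pair $i,j$ such that $T^\prec_{ij}$ pins at least $q_0$ points of $C_{ij}$. If $C\subseteq S\subseteq T^\prec$, each of these points is a separate interval of $S_{ij}$.

For $k\le2^{N/2000}$ and large $N$, we have $2^t/m\ge2^{N/1000}$. Hence

$$\log_2q_0\ge(m-1)N/1000=\Omega(kn^3).$$

The numbers in Lemma 5.2 have $O(kN^3)$ bits, and the later constructions add $O(N\log N)$ bits. A sufficiently small $c$ gives all the claims. $\square$

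**Corollary 5.5.** *On the network of Theorem 5.1, each of the following produces a constraint with at least $2^{ckn^3}$ intervals:*

(i) *DPC, under any ordering;*

(ii) *the first iteration of PC-1, under any ordering;*

(iii) *any sequence of relaxation steps that ends in a network that is directionally path consistent along some ordering.*

**Proof.** By Lemma 2.2, each result contains $C$. In (i) and (iii) it lies in $T^\prec$ by the same lemma. In (ii) it lies in $T^\prec$ because relaxation is monotone, and the iteration performs all the steps of DPC with the nodes in the same order. $\square$

In particular, choosing the next node adaptively, after inspecting the current constraints, does not help.

## 6. Relations to other work

The closest earlier study is that of Schwalb and Dechter [12]. They showed that fragmentation can make path consistency exponential, and proposed weaker polynomial algorithms that avoid it. We know of no earlier example in which a single pass produces more intervals than the network has labelings, and of no earlier superexponential bound that holds for all orderings. The upper bound in Theorem 2.4 is a direct consequence of [4], and its lower bound adapts the usual encoding of Hamiltonian paths as schedules. We include that theorem for comparison.

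The cost of propagation has also been studied in other settings. Berkholz [1] bounds the number of nested propagation steps on finite domains. Bordeaux et al. [2] prove that the fixed-point problem for integer bound propagation is NP-complete. Hougardy [7] shows that the Floyd–Warshall algorithm can generate exponentially large numbers in the presence of negative cycles. The repeated doubling of walks behind his example also underlies ours, although our networks are consistent.

Several of our tools have precedents. Flattening is a variant of the encoding of finite domains by numbers with distinct differences, used for temporal problems by Dabrowski et al. [3]. Storing several sets in separate tracks of one set is familiar from the work of Jeż and Okhotin [8]. The connection between quantifiers and operations on sets of numbers in Theorem 3.3 comes from McKenzie and Wagner [9] and Travers [13]; our addition is its realization by DPC at width 3. The scan in the proof of Theorem 5.1 is the moving-knife procedure [6], and Lemma 5.3 uses standard probabilistic constructions of dispersers.

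## 7. Summary and conclusions

The bound of $O(k^n)$ intervals for DPC must be replaced by $2^{O(kn^3)}$. For $2\le k\le2^{cn}$, no choice of ordering improves the new bound by more than a constant factor in the exponent. For prescribed orderings, the behavior changes between induced width 2, which permits at most $k^{2n}$ intervals, and width 3, which permits $2^{\Theta(kn^2)}$. By Theorem 2.4, almost all the intervals in our examples contain no feasible value. They are produced by the incompleteness of local inference.

These are asymptotic results, and the constant in Theorem 5.1 is very small. Its long endpoints are unavoidable, since a pass enlarges integer endpoints by a factor of at most $2^n$. The bound of [4] in terms of the numerical range is unaffected.

Two questions remain. One is the leading constant in the exponent. The other concerns sparse graphs: the network of Theorem 5.1 is dense, and we have not determined the worst case under the best ordering when the constraint graph has small treewidth.

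## Appendix A. Proof of Lemma 5.3

(i) Choose the colorings independently and uniformly at random. Fix a sequence of $N'=N/10$ distinct elements, and match it greedily against $1,2,3,4,5,1,2,\dots$. For one coloring, the number of matches is binomial with parameters $N'$ and $1/5$. By the Chernoff bound, it is below $N'/10$ with probability at most $\exp(-N'/40)$. The probability that some sequence fails for all $r$ colorings is at most $N^{N'}\exp(-rN'/40)<1$.

(ii) Join each $u\in[N]$ to 50 independent random elements $v\in[N]$. For fixed large $U,V$, the probability that no chosen pair lies in $U\times V$ is $(4/5)^{10N}<4^{-N}$. Hence some choice meets every such product. Its $N$ cyclic shifts in the second coordinate have the same property, and each pair belongs to at most 50 of them. Assign at most three objects to each shift, and place them on all the pairs of that shift.

(iii) Place an independent, uniformly random object of $i$ on each pair $(u,i)$. Fix a large $U$. The probability that some object of $i$ is absent from $U\times\{i\}$ is at most $16r\exp(-N/(80r))$, which is below $2^{-60}$ for large $N$. These events are independent for different $i$. The probability that at least $N/20$ of them occur is therefore at most $2^N2^{-3N}$. There are fewer than $2^N$ choices of $U$, so some placement works for all of them. $\square$

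## References

[1] C. Berkholz, The propagation depth of local consistency, in: *Proceedings CP 2014*; arXiv:1406.4679.

[2] L. Bordeaux, G. Katsirelos, N. Narodytska and M.Y. Vardi, The complexity of integer bound propagation, *J. Artif. Intell. Res.* **40** (2011) 657–676.

[3] K.K. Dabrowski, P. Jonsson, S. Ordyniak and G. Osipov, Algorithms and complexity of difference logic, arXiv:2402.03273 (2024).

[4] R. Dechter, I. Meiri and J. Pearl, Temporal constraint networks, *Artif. Intell.* **49** (1991) 61–95.

[5] R. Dechter and J. Pearl, Network-based heuristics for constraint satisfaction problems, *Artif. Intell.* **34** (1987) 1–38.

[6] L.E. Dubins and E.H. Spanier, How to cut a cake fairly, *Amer. Math. Monthly* **68** (1961) 1–17.

[7] S. Hougardy, The Floyd–Warshall algorithm on graphs with negative cycles, *Inf. Process. Lett.* **110** (2010) 279–281.

[8] A. Jeż and A. Okhotin, One-nonterminal conjunctive grammars over a unary alphabet, *Theory Comput. Syst.* **49** (2011) 319–342.

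[9] P. McKenzie and K.W. Wagner, The complexity of membership problems for circuits over sets of natural numbers, *Comput. Complexity* **16** (2007) 211–244.

[10] U. Montanari, Networks of constraints: fundamental properties and applications to picture processing, *Inf. Sci.* **7** (1974) 95–132.

[11] L. Planken, M. de Weerdt and R. van der Krogt, P³C: a new algorithm for the simple temporal problem, in: *Proceedings ICAPS 2008*.

[12] E. Schwalb and R. Dechter, Processing disjunctions in temporal constraint networks, *Artif. Intell.* **93** (1997) 29–61.

[13] S. Travers, The complexity of membership problems for circuits over sets of integers, *Theor. Comput. Sci.* **369** (2006) 211–229.
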